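# Patterns Spanned by Few Observations in the Logical Analysis of Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The input consensus algorithm of Alexe and Hammer generates the pure spanned patterns of a dataset in stages. After $j$ stages it has found those spanned by at most $j$ observations. We study how much can be lost by stopping there. Let the dataset have $n$ real attributes, and fix $0<\varepsilon<1$. If $(1+\varepsilon)\log_2 2n\le j\le n/3$, the observations of any pure pattern can be covered by $\exp(O(n/j))$ patterns of the first $j$ stages, however many observations there are. This is optimal up to the constant in the exponent. If $2\le j\le(1-\varepsilon)\log_2 2n$ and $n$ is large, there are datasets whose positive observations form one pure pattern, but in which no pattern of the first $j$ stages has positive prevalence above $\exp(-\exp(n^{\varepsilon/2}))$. For attributes with at most $q$ values, the stage at which the order $n/j$ sets in moves to $\log_2\min(2n,\log_2 q)$. In geometric terms, these results extend the Bárány–Lehel box covering theorem from boxes spanned by two points to boxes spanned by $j$ points.

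## 1 Introduction

The *Logical Analysis of Data* (*LAD*) separates positive from negative observations in $\mathbf R^n$ by means of *patterns*, which are axis-parallel boxes rich in observations of one class [4]. A pattern is *pure* if it contains observations of one class only. It is *spanned* if it is the smallest box containing its observations.

Alexe and Hammer [1] showed that all pure spanned patterns can be generated by *input consensus*, which enlarges known patterns by one observation at a time. Their implementation, *SPIC*, works in stages, and stage $j$ produces the patterns which need $j$ observations to span them. The complete list can be exponentially long. In practice the run is therefore cut short, in the hope that the patterns already found cover many observations. This raises the question studied here. If a dataset has a pure pattern $P$, what fraction of the observations of $P$ must some pattern of the first $j$ stages cover, and how many such patterns are needed to cover all of them?

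Three lines of earlier work bear on this question.

For $j=2$ it is the box covering problem of Bárány and Lehel [3]. They proved that every finite set in $\mathbf R^n$ is covered by the boxes spanned by pairs from a subset whose size depends only on $n$. After improvements in [12] and [2], Pálvölgyi and Gyárfás [13] bounded this size by $O(2^{2^{n-1}}n\log n)$, against a lower bound of $2^{2^{n-1}}$.

For attributes with at most $q$ values there is a counting bound. A set of $m$ observations spans at most $q^{2n}$ boxes. Some box is therefore spanned by at least $m^jq^{-2n}$ ordered $j$-tuples, and it contains at least $mq^{-2n/j}$ observations. For binary data this has the right order in the exponent, as is known from list-decoding superimposed codes [7]. For real data $q$ may equal $m$, and the bound deteriorates as the dataset grows.

Finally, Dushnik [6], Spencer [14] and Kierstead [10] studied how many linear orders are needed to place every element above any $j$ others in one of the orders. That problem asks whether $j$ points capture even one further point. It has a transition which foreshadows the one found here, and we borrow from it the lexicographic construction of Section 5. Averaging Kierstead's bounds over small subsets gives estimates for our first question, but they lose a factor $\log j$ in the exponent.

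We show that beyond a critical stage the loss is $\exp(\Theta(n/j))$ for both questions, with no factor $\log q$ or $\log j$ in the exponent. More precisely, let $j^*=\log_2\min(2n,\log_2q)$ and fix $0<\varepsilon<1$.

- The order $n/j$ is correct for $(1+\varepsilon)j^*\le j\le n/3$.
- It fails for $2\le j\le(1-\varepsilon)j^*$, once $j^*$ is large.
- For real data and $\log n\ll j\ll n$, the constant in the exponent for the first question lies between 2 and 8.

The bounds are combinatorial and use no complexity assumption. The main tool is an inequality which accounts for the effect of one additional spanning observation. The covering bound also uses a theorem on committee elections [9], [5].

Section 2 fixes the notation. Sections 3 and 4 prove the guarantees for prevalence and for covering. Section 5 constructs the datasets which limit these guarantees, and Section 6 combines the two sides.

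## 2 Definitions and Notations

We write $\log$ for $\log_2$. A dataset consists of disjoint finite sets $\Omega^+,\Omega^-\subset\mathbf R^n$. By symmetry we consider only positive patterns. An *interval* is a product of $n$ closed real intervals, and $Span(T)$ is the smallest interval containing $T$. A *pure pattern* is an interval $P$ which meets $\Omega^+$ and avoids $\Omega^-$. Its *coverage* is $P\cap\Omega^+$, and its *positive prevalence* is $|P\cap\Omega^+|/|\Omega^+|$.

The *consensus* of two pure patterns is the span of their union, provided this span is pure. Let $C_1$ consist of the single positive observations. Let $C_j$ consist of $C_{j-1}$ and all consensuses of a member of $C_{j-1}$ with a member of $C_1$. This is the collection held by *SPIC* after $j$ stages when no filtering heuristic is used. If $Span(T)$ is pure, so is the span of each nonempty subset of $T$. By induction, $C_j$ is the set of pure intervals $Span(T)$ with $T\subseteq\Omega^+$ and $1\le|T|\le j$.

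For a finite nonempty $X\subset\mathbf R^n$, a *$j$-interval of $X$* is an interval $Span(T)$ with $T\subseteq X$ and $1\le |T|\le j$. Let $\rho_j(X)$ be the largest fraction of $X$ contained in one $j$-interval. Let $N_j(X)$ be the least number of $j$-intervals whose union contains $X$. For $q\ge2$ put

$$\rho(n,j,q)=\inf_X\rho_j(X),\qquad N(n,j,q)=\sup_X N_j(X),$$

where $X$ ranges over the sets on which each attribute takes at most $q$ values. The value $q=\infty$ means that there is no restriction. Clearly $N\ge1/\rho$.

These quantities measure the loss from stopping at stage $j$. If $X$ is the coverage of a pure pattern $P$, then every $j$-interval of $X$ lies in $P$ and belongs to $C_j$. Conversely, let $\Omega^+=X$ and place the negative observations anywhere outside $Span(X)$. Then one pure pattern covers all of $\Omega^+$, while $C_j$ consists exactly of the $j$-intervals of $X$.

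A *direction* on $X$ is a real function on $X$. Given a finite list $F$ of directions, we say that $x$ is *below* $T$ for $F$ if for every $f\in F$ there is a $y\in T$ with $f(x)\le f(y)$. Let $F_0$ be the list of the $2n$ directions $x\mapsto\pm x_i$. Then $x$ is below $T$ for $F_0$ if and only if $x\in Span(T)$.

## 3 The Prevalence Reached in $j$ Stages

We choose the spanning observations one at a time. After choosing $y$ we *close* some directions, and discard every observation which exceeds $y$ in a closed direction. Each direction left open is charged a price $v$ for the future. The next lemma shows that one more observation lowers this price from $v$ to

$$g(v)=\frac{v+1-e^{-v}}2 .$$

For large $v$ the price is nearly halved, much as the number of orders is halved in the arguments of [10]. For small $v$ it falls by about $v^2/4$, a recursion of the kind met in Moser's stopping problem [11].

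**Lemma 1.** *Let $\mu$ be a probability distribution on a finite set $X$, let $F$ be a list of $k$ directions, and let $v>0$. There are $y\in X$ and $S\subseteq F$ such that the set $X'=\{x: f(x)\le f(y)\text{ for all }f\in S\}$ satisfies*

$$\mu(X')\,e^{-v|F\setminus S|}\ \ge\ e^{-k\,g(v)}.$$

**Proof.** Put $a=e^{-v}$ and $b=1-a$. Draw $x$ and $y$ independently from $\mu$, and let $u_f=\mu\{z: f(z)>f(y)\}$. Given $y$, put each $f$ into $S$ with probability $p_f=\max(0,1-u_f/b)$, independently of the other directions and of $x$. Averaging over $S$ first gives

$$\mathbf E\big[\mu(X')\,a^{|F\setminus S|}\big]=\mathbf E\prod_{f\in F}Z_f,\qquad
Z_f=\begin{cases}(1-p_f)\,a&\text{if }f(x)>f(y),\\ p_f+(1-p_f)\,a&\text{otherwise.}\end{cases}$$

Fix $y$ and $f$, and write $u=u_f$. If $u\ge b$, then $Z_f=a$. If $u<b$, then $Z_f$ equals $ua/b$ with probability $u$, and $1-u$ with probability $1-u$. In particular $Z_f>0$ almost surely, and

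$$\mathbf E[\ln Z_f\mid y]=-v+D(u),$$

where $D(u)=0$ for $u\ge b$, and

$$D(u)=u\ln\frac ub+(1-u)\ln\frac{1-u}{a}\qquad(0\le u\le b).$$

Here $0\ln0=0$. The function $D$ is nonincreasing.

List the values of $f$ in decreasing order, and let $0=c_0\le c_1\le\dots$ be their cumulative masses. Then $u_f$ equals $c_{i-1}$ with probability $c_i-c_{i-1}$. Since $D$ is nonincreasing,

$$\mathbf E\,D(u_f)\ \ge\ \int_0^bD(u)\,du=-\frac{b^2}4+\frac v2-\frac{1-a^2}4=\frac{v-b}2 .$$

Thus $\mathbf E\ln Z_f\ge-(v+b)/2=-g(v)$. Jensen's inequality gives $\mathbf E\prod_f Z_f\ge e^{-kg(v)}$, so some pair $(y,S)$ is as required. ■

Fix $v_0>0$ and define $v_r=g(v_{r-1})$ for $r\ge1$.

**Lemma 2.** *In the setting of Lemma 1, for every $r\ge0$ there are a set $T\subseteq X$ with $|T|\le r$, a sublist $O\subseteq F$, and a set $X'\subseteq X$, such that every point of $X'$ is below $T$ for $F\setminus O$, and*

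$$\mu(X')\ \ge\ \exp(v_0|O|-kv_r).\tag{1}$$

**Proof.** For $r=0$ take $T=\varnothing$, $O=F$ and $X'=X$. For $r\ge1$, Lemma 1 with $v=v_{r-1}$ gives $y$, $S$ and a set $X_1$ with

$$\mu(X_1)\ge\exp(v_{r-1}|F\setminus S|-kv_r).$$

Apply the case $r-1$ to $X_1$, with the conditional distribution and the list $F\setminus S$. It gives $T'$, $O$ and $X'\subseteq X_1$ with

$$\mu(X')/\mu(X_1)\ge\exp(v_0|O|-|F\setminus S|\,v_{r-1}).$$

Multiply the two inequalities and take $T=T'\cup\{y\}$. ■

**Lemma 3.** *Let $\Phi(w)=w+\log w$. For every $r\ge0$,*

$$\Phi(4/v_r)\ge\Phi(4/v_0)+r\qquad\text{and}\qquad v_r\le1+2^{-r}v_0 .$$

**Proof.** The second inequality follows from $g(v)\le(v+1)/2$.

For the first, the inequality $1-e^{-v}\le2v/(2+v)$ gives $g(v)\le v(4+v)/(4+2v)$. With $w=4/v$ and $w'=4/g(v)$, this reads $w'\ge w\,(1+\frac1{w+1})$. Since $\log(1+t)\ge t$ on $[0,1]$,

$$\Phi(w')-\Phi(w)\ \ge\ \frac w{w+1}+\log\Big(1+\frac1{w+1}\Big)\ \ge\ 1.\qquad ■$$

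**Theorem 1.** *Let $\mu$ be a probability distribution on a finite set $X\subset\mathbf R^n$, and let $\delta$ be the largest mass of a $j$-interval of $X$.*

*(i) If $j>\log2n$, then $\ln(1/\delta)\le 8n/(j-\log2n)$.*

*(ii) If each attribute takes at most $q<\infty$ values on $X$, then $\ln(1/\delta)\le2n(1+2^{1-j}\ln q)$. If moreover $j>\log\log q$, then $\ln(1/\delta)\le16n/(j-\log\log q)$.*

*(iii) If $j\ge2$, then $\ln(1/\delta)=O\big(n\,2^{8n/2^j}\big)$.*

**Proof.** We apply Lemma 2 to $F_0$, so that $k=2n$.

(i) Let $z=j-\log k$, $v_0=4k/z$ and $r=j$. By Lemma 3,

$$\Phi(4/v_j)\ge j+\Phi(z/k)=\Phi(z)+z/k>\Phi(z).$$

Hence $v_j<4/z$, that is, $kv_j<v_0$. Since $\mu(X')\le1$, inequality (1) forces $O=\varnothing$. Thus $X'\subseteq Span(T)$ and $\mu(X')\ge e^{-8n/z}$.

(ii) Let $v_0=\ln q$ and $r=j-1$. Partition $X'$ according to the values of the directions in $O$. There are at most $q^{|O|}$ classes, so by (1) one of them has mass at least $e^{-kv_{j-1}}$. Add any point of this class to $T$. The resulting $j$-interval contains the whole class, and therefore $\ln(1/\delta)\le2nv_{j-1}$.

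The first bound now follows from Lemma 3. For the second, use $\Phi(w)\le2w$ and Lemma 3 to get

$$8/v_{j-1}\ \ge\ j-1+\log(4/\ln q)\ \ge\ j-\log\log q .$$

(iii) Let $v_0=k$ and $r=j-2$. Then $v_r\le1+8n/2^j$. By (1), $d=|O|\le v_r$ and $\mu(X')\ge e^{-2nv_r}$. If $d=0$ we are done.

Otherwise map $X'$ to $\mathbf R^d$ by the directions in $O$. By Theorem 2 of [13], every finite set in $\mathbf R^d$ has a subset of size $\exp(O(2^d))$ whose pairs span intervals covering the whole set. One of these intervals carries a fraction $\exp(-O(2^d))$ of the mass of $X'$. Adding the corresponding two points to $T$ gives

$$\ln(1/\delta)\le2nv_r+O(2^{v_r})=O\big(n2^{8n/2^j}\big).\qquad ■$$

## 4 Covering a Pattern in $j$ Stages

An *LAD* model has to cover all observations, so we turn to $N(n,j,q)$. The first bound uses the duality and $\varepsilon$-net method which was applied to the case $j=2$ in [2] and [13].

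**Lemma 4.** *Suppose that every probability distribution on $X\subset\mathbf R^n$ gives mass at least $\delta>0$ to some $j$-interval of $X$. Then*

$$N_j(X)=O\big(n\log(2n)\,\delta^{-1}\ln(2/\delta)\big).$$

**Proof.** For $x\in X$, let $R_x$ be the set of $j$-intervals containing $x$. By the minimax theorem there is a distribution on the $j$-intervals under which every $R_x$ has probability at least $\delta$.

Any $h$ intervals divide each coordinate axis into at most $2h+1$ classes with respect to membership in their projections. If the sets $R_x$ shatter these intervals, then $2^h\le(2h+1)^n$. So the sets $R_x$ have VC-dimension at most some $h=O(n\log2n)$.

The $\varepsilon$-net theorem [8] states that a family of sets of VC-dimension at most $h$, each of probability at least $\delta$, has a transversal of size $O(h\delta^{-1}\ln(2/\delta))$. A transversal of the sets $R_x$ is a cover of $X$. ■

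The factor $n\log2n$ is too large when $j$ is close to $n$. To remove it we regard directions as voters and observations as candidates. We use the following result of Jiang, Munagala and Wang [9]. It is stated in this form in [5, Section 1.1], and Theorem 2 of [5] lowers the constant 16 to 9.8217.

**Committee Theorem.** *Given $k$ linear orders on a finite set $X$ and an integer $t\ge1$, there is a set $T\subseteq X$ with $|T|\le t$ such that each $x\in X$ lies above all members of $T$ in fewer than $16k/t$ of the orders.*

**Theorem 2.** *If $j\ge256\sqrt n$, then $\log N(n,j,\infty)\le3072\,n/j$.*

**Proof.** Let $M(k,j)$ be the least number, possibly infinite, with the following property. For every finite $X$ with a list $F$ of $k$ directions, there are at most $M(k,j)$ subsets of $X$, each of size at most $j$, such that every $x\in X$ is below one of them for $F$.

Break the ties of each direction arbitrarily. The Committee Theorem then gives a set $T$ with $|T|\le t$ for which every set

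$$V(x)=\{f\in F: f(x)>f(y)\text{ for all }y\in T\}$$

has fewer than $16k/t$ elements. In particular, $M(k,t)=1$ when $t\ge16k$.

We first show that if $k\ge2$ and $t\ge32$ are powers of two, then for all $j\ge1$

$$M(k,t+j)\le2^{32k/t}\,M(k/2,j).\tag{2}$$

This is clear if $t\ge16k$. Otherwise $w=16k/t$ is a power of two with $2\le w\le k/2$. Split $F$ into $2w$ groups of equal size. Every $V(x)$ lies in a union $O$ of $w$ groups. There are at most $2^{2w}$ such unions, and each has $k/2$ directions. For each of them, treat the set $\{x:V(x)\subseteq O\}$ with the list $O$, using at most $M(k/2,j)$ subsets $T'$. Every $x$ is below one of the sets $T\cup T'$ for $F$. This proves (2).

Next we show by induction on $k$ that if $k$ and $t$ are powers of two with $t^2\ge256k$, then

$$\log M(k,4t)\le96k/t.\tag{3}$$

This is clear if $t\ge16k$. Otherwise $t\le8k$, so $256k\le t^2\le8kt$. Hence $t\ge32$ and $k\ge4$. Applying (2) twice,

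$$\log M(k,4t)\le48k/t+\log M(k/4,2t).$$

The pair $(k/4,t/2)$ satisfies the hypothesis of (3), so the last term is at most $48k/t$. This proves (3).

Finally, repeat directions of $F_0$ until their number $k$ is a power of two, with $2n\le k<4n$. Let $t$ be the largest power of two not exceeding $j/4$. Then $t>j/8\ge32\sqrt n$, so $t^2\ge256k$. By (3), $\log N(n,j,\infty)\le96k/t\le3072n/j$. ■

## 5 Datasets on Which the Early Stages Fail

We give three families of sets $X$. As explained in Section 2, each can serve as the positive class of a dataset in which a single pure pattern has positive prevalence 1.

**Theorem 3.** *The following bounds hold.*

*(i) $\rho(n,j,2)\le3^{-\lfloor n/(3j)\rfloor}$.*

*(ii) If $j\ge2$ and $w=\lfloor n/(j+1)\rfloor\ge1$, then*

$$\rho(n,j,n)\le\Big(\frac{(w+1)!}{w^w}\Big)^2=e^{-2w+O(\ln2w)}.$$

*(iii) If $D\ge1$ is an integer with $2^D\le q$, and $n_0=\lceil j2^j\ln2D\rceil\le n$, then*

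$$\rho(n,j,q)\le(j/2^D)^{\lfloor n/n_0\rfloor}.$$

**Proof.** (i) *Products of unit vectors.* This is a standard constant-weight construction. Form $w=\lfloor n/(3j)\rfloor$ blocks of $3j$ attributes. Let $X$ consist of the binary vectors with exactly one 1 in each block and no other 1. A $j$-interval allows at most $j$ positions for the 1 in each block. It therefore contains at most $j^w$ of the $(3j)^w$ points.

(ii) *Permutations.* Let $X$ consist of the $n!$ vectors whose coordinates are a permutation of $1,\dots,n$. Let $\prod_i[l_i,u_i]$ be a $j$-interval of $X$. We count the points $x\in X$ that it contains.

For $s\le w$, the value $s$ must occupy a position $i$ with $l_i\le s$. Each spanning point supplies $s$ such positions, so there are at most $js$ of them. The values $1,\dots,s-1$ occupy $s-1$ of these. Placing $1,\dots,w$ in this order, we have at most

$$A=\prod_{s=1}^w\big((j-1)s+1\big)\le(j-1)^w(w+1)!$$

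possibilities. By symmetry there are at most $A$ possibilities for the $w$ largest values. The other values can be placed in $(n-2w)!$ ways. Since $n-2w\ge(j-1)w$,

$$\rho_j(X)\le\frac{A^2(n-2w)!}{n!}\le\frac{A^2}{((j-1)w)^{2w}}\le\Big(\frac{(w+1)!}{w^w}\Big)^2.$$

Stirling's formula gives the asymptotic form.

(iii) *Lexicographic attributes.* The basic block is the construction of Hajnal and Spencer [14]. There are $n_0$ strings $\sigma\in\{0,1\}^D$ such that every prescription of bits on at most $j$ positions is met by one of them. Indeed, there are at most $(2D)^j$ nonempty prescriptions. Each is missed by $n_0$ independent uniform strings with probability at most $(1-2^{-j})^{n_0}<(2D)^{-j}$.

To each $b\in\{0,1\}^D$ associate the point of $\mathbf R^{n_0}$ whose attribute indexed by $\sigma$ equals

$$\sum_{d=1}^D(b_d\oplus\sigma_d)\,2^{D-d}.$$

Let $Y$ be the set of these $2^D$ points, which we identify with their strings. Each attribute takes $2^D$ values on $Y$.

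Let $T\subseteq Y$ with $1\le|T|\le j$, and let $b\notin T$. For each $c\in T$, mark the first position at which $c$ differs from $b$. Choose $\sigma$ with $\sigma_d=1-b_d$ at all marked positions. At the position marked for $c$, the binary digit of attribute $\sigma$ is 1 for $b$ and 0 for $c$, and the earlier digits agree. So $b$ exceeds every member of $T$ in this attribute. Hence $Y\cap Span(T)=T$.

Now let $r=\lfloor n/n_0\rfloor$ and $X=Y^r$, padded with constant attributes. In each factor a $j$-interval of $X$ admits at most $j$ points of $Y$. It thus contains at most $j^r$ of the $2^{Dr}$ points of $X$. ■

## 6 The Critical Stage and Its Sensitivity to Discretization

Put

$$L=\min(2n,\log q),\qquad j^*=\log L,$$

with $L=2n$ when $q=\infty$. We abbreviate $\rho(n,j,q)$ and $N(n,j,q)$ to $\rho$ and $N$.

**Theorem 4.** *For each $0<\varepsilon<1$ there are constants $K_\varepsilon$ and $L_\varepsilon$ such that the following hold for all $n$, $q$ and $j\ge1$.*

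*(i) If $(1+\varepsilon)j^*\le j\le n/3$, then*

$$\frac n{6j}\ \le\ \ln\frac1\rho\ \le\ \ln N\ \le\ K_\varepsilon\,\frac nj .$$

*(ii) If $2\le j\le(1-\varepsilon)j^*$ and $L\ge L_\varepsilon$, then $\ln(1/\rho)\ge nL^{\varepsilon/2}$. If in addition $q=\infty$, then $\ln(1/\rho)\ge\exp(n^{\varepsilon/2})$.*

*(iii) If $q=\infty$, $j/\log n\to\infty$ and $j/n\to0$, then*

$$(2-o(1))\frac nj\ \le\ \ln\frac1\rho\ \le\ (8+o(1))\frac nj .$$

*The same bounds hold for $\ln N$ if also $j=o(n/\log n)$.*

**Proof.** (i) Since $j\le n/3$, we have $\lfloor n/(3j)\rfloor\ge n/(6j)$. The lower bound therefore follows from Theorem 3(i).

If $j\ge256\sqrt n$, the upper bound is Theorem 2. Suppose that $j<256\sqrt n$. We have $j-j^*\ge\varepsilon j/(1+\varepsilon)>0$. Apply Theorem 1(i) if $L=2n$, and Theorem 1(ii) otherwise. In both cases the hypothesis of Lemma 4 holds with

$$\ln\frac1\delta=\frac{16(1+\varepsilon)}{\varepsilon}\cdot\frac nj .$$

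Hence $\ln N=O(\ln(1/\delta)+\ln2n)$. This suffices, because $\ln2n=O(\sqrt n)=O(n/j)$.

(ii) Apply Theorem 3(iii) with $D=\lfloor L\rfloor$. For large $L$,

$$n_0\le1+L^{1-\varepsilon}\log L\,\ln2L\le\tfrac14L^{1-\varepsilon/2}\le n.$$

Thus $\lfloor n/n_0\rfloor\ge n/(2n_0)\ge2nL^{\varepsilon/2-1}$. Also $\ln(2^D/j)\ge L/2$ for large $L$. The product of these two bounds is $nL^{\varepsilon/2}$.

If $q=\infty$, take instead $D=\lfloor\frac12\exp(n/(j2^j))\rfloor$. Here $n/(j2^j)\ge n^\varepsilon/(2\log2n)$, so $D\ge1$ for large $n$. The choice of $D$ gives $n_0\le n$, and hence

$$\log\frac1\rho\ \ge\ \Big\lfloor\tfrac12\exp\frac n{j2^j}\Big\rfloor-\log j.\tag{4}$$

For large $n$ this yields $\ln(1/\rho)\ge\exp(n^{\varepsilon/2})$.

(iii) The bounds on $\rho$ are Theorem 3(ii) and Theorem 1(i). Lemma 4 transfers the upper bound to $\ln N$ with an additive error $O(\log n)$, which is $o(n/j)$ when $j=o(n/\log n)$. ■

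**Sensitivity to discretization.** The experiments in [1] indicate that the running time of *SPIC* reacts only mildly to the number of cutpoints. Theorem 4 addresses the corresponding question for the coverage of its output. For $(1+\varepsilon)\log2n\le j\le n/3$, arbitrary real data are no worse than binary data, up to a constant factor in the exponent. For fixed $j\ge2$, on the other hand, the exponent per attribute becomes unbounded as $n$ and $q$ grow.

The lexicographic example is close to the worst possible for real data. By (4) and Theorem 1(iii), the quantity $\ln\ln(1/\rho)$ lies between a constant multiple of $n/(j2^j)$ and $8n/2^j+O(\log n)$ throughout the range of Theorem 4(ii) with $q=\infty$.

**The number of stages.** The implementation described in [1] has at most $n+1$ stages. The next corollary shows what this limit costs, and how many stages a prevalence requirement can demand.

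**Corollary 1.** *(i) Let $0<\theta<1$. After $\lceil\log2n+8n/\ln(1/\theta)\rceil$ stages, every pure pattern contains a generated pattern with at least a fraction $\theta$ of its coverage. Even on binary data, more than $n/(3+3\log_3(1/\theta))$ stages may be necessary.*

*(ii) All pure spanned patterns appear by stage $2n$, and by stage $n+1$ on binary data. With three-valued attributes, $2n$ stages may be necessary.*

*(iii) There is an absolute constant $K$ such that the coverage of every pure pattern, in any dimension, is covered by at most $K$ patterns of $C_{n+1}$.*

**Proof.** Part (i) follows from Theorem 1(i) and Theorem 3(i).

For (ii), a spanned interval is spanned by one observation from each of its $2n$ faces. On binary data it suffices to take any one of its observations and, for each non-constant attribute, one observation which differs from it there. For the lower bound let $X=\{\pm e_1,\dots,\pm e_n\}$, where the $e_i$ are the unit vectors. Then $X\cap Span(T)=T$ for every nonempty $T\subseteq X$, so $Span(X)$ first appears at stage $2n$.

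Part (iii) follows from Theorem 2 when $n\ge256^2$. For the finitely many smaller $n$, it follows from the finiteness of $N(n,2,\infty)$ proved in [3]. ■

For instance, the experiments of [1] require a prevalence of 5%. By Theorem 3(i), a binary dataset can have a pure pattern of positive prevalence 100%, while no pattern of the first $\lfloor n/9\rfloor$ stages reaches 5%.

## 7 Conclusions

The results above concern pure patterns and worst-case datasets.

A. *What a truncated run of input consensus guarantees*

(i) For $(1+\varepsilon)j^*\le j\le n/3$, a model made of pure patterns can be replaced by one made of patterns of the first $j$ stages and covering the same observations. The number of patterns grows by a factor $\exp(O(n/j))$, independently of the number of observations and of cutpoints.

(ii) A limit of $n+1$ stages can miss spanned patterns on non-binary data, but it costs only a constant factor in the size of a model.

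B. *How far this can be improved*

(iii) In the range of (i), the order $n/j$ in the exponent cannot be improved by any method which uses only patterns spanned by at most $j$ observations.

(iv) The critical stage $j^*=\log\min(2n,\log q)$ cannot be lowered by a constant factor. On real data, stopping a constant factor earlier can cost $\exp(\exp(n^{\Omega(1)}))$.

C. *What remains open*

(v) We have not determined the constant between 2 and 8 in Theorem 4(iii), nor the exact order of $\ln(1/\rho)$ when $j=(1+o(1))j^*$. Below the critical stage, the bounds on $\ln\ln(1/\rho)$ for real data still differ by a factor of order $j$.
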